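\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ldist}{\mathrm{ldist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\begin{document}
\title{A Staircase Cutoff for Spatial Mixing of Colorings of Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With enough colors, proper $q$-colorings of $G(n,d/n)$ have strong spatial mixing at a vertex chosen in advance, but lack it at the worst vertex up to distances of order $\ln n$. We determine where and how it sets in at all vertices at once. Fix $d>1$ and $q$, and let $\lambda=d\Pr[\Po(d)\ge q-2]$. Assume that $q\ge 2d+6$, or that $d$ is large and $d\lambda<1$; the latter holds from $q=d+(2+o(1))\sqrt{d\ln d}$ on. We show that for fixed $\varepsilon\in(0,1]$, the largest distance from which a change of boundary condition can move the marginal of some vertex by $\varepsilon$ is
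\[
\frac{\ln n+\lfloor\log_3(1/\varepsilon)\rfloor\ln\ln n}{\ln(1/\lambda)}+O_P(1).
\]
Thus the worst-case influence has a cutoff, and its limit profile is a staircase whose heights $1,\frac13,\frac19,\dots$ depend on neither $d$ nor $q$. For large $d$, our range of $q$ is the full range in which this formula holds, up to one color. Under the same assumptions, the influence at every vertex decays exponentially in the distance that counts only vertices of degree less than $q$, once this distance exceeds $C\ln\ln n$. The order $\ln\ln n$ is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

Color the vertices of a graph from the palette $[q]=\{1,\dots,q\}$, and call the coloring proper if no edge is monochromatic. The uniform distribution on proper colorings is the Gibbs measure. It has \emph{strong spatial mixing}~\cite{Weitz} if, whichever vertices have their colors prescribed, changing some of the prescribed colors moves the marginal at a vertex $v$ by an amount exponentially small in the distance from $v$ to the changes. This property underlies many algorithms for counting and sampling, and it has mostly been studied for graphs of bounded degree.

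For the random graph $G(n,d/n)$ with fixed $d$ and $q$, Yin~\cite{Yin} observed that the property fails. The graph contains paths of length $\Theta(\ln n)$ whose vertices have so many outside neighbors that these can block all but two colors, and one end of such a path then determines the other. As the diameter is also $\Theta(\ln n)$, strong spatial mixing can survive only within a range of distances of that order. Yin therefore fixed $v$ before drawing the graph, and proved strong spatial mixing at $v$ for $q\ge\alpha d+23$ with $\alpha>2$.

We ask what happens in the range that this example leaves open. Is there a distance beyond which \emph{every} vertex is insensitive to \emph{every} change of boundary condition? If so, where is it, and how does the influence fall from $1$ to $0$?

A \emph{pinning} is a partial coloring $\sigma\in[q]^\Lambda$ that extends to a proper coloring, and $\mu_v^\sigma$ is the marginal of the Gibbs measure at $v$ given $\sigma$. For two pinnings $\sigma,\tau$ of the same set, let $\Delta$ be the set on which they differ. Define
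\[
I_G(r)=\max\left\{\TV{\mu_v^\sigma-\mu_v^\tau}:\ \dist(v,\Delta)\ge r\right\},
\qquad
R_\varepsilon(G)=\max\{r: I_G(r)\ge\varepsilon\},
\]
where the first maximum is over all $v,\Lambda,\sigma,\tau$. Throughout, $X$ is a Poisson variable of mean $d$ and
\[
\lambda=d\Pr[X\ge q-2].
\]

\begin{assumption}\label{as:main}
The real number $d>1$ and the integer $q$ are fixed, and one of the following holds:
\begin{itemize}
\item[(a)] $q\ge 2d+6$;
\item[(b)] $d\ge d_0$ and $d\lambda<1$, where $d_0$ is a sufficiently large absolute constant.
\end{itemize}
\end{assumption}

Case (a) contains the range of~\cite{Yin}. Case (b) begins at $q=d+(2+o_d(1))\sqrt{d\ln d}$.

\begin{theorem}\label{thm:main}
Let $d,q$ satisfy Assumption~\ref{as:main} and let $G\sim G(n,d/n)$. With high probability $G$ is $q$-colorable. Moreover:
\begin{itemize}
\item[(i)] For every fixed $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:main}
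R_\varepsilon(G)=\frac{\ln n+\lfloor\log_3(1/\varepsilon)\rfloor\ln\ln n}{\ln(1/\lambda)}+O_P(1),
\end{equation}
where $O_P(1)$ is a term bounded in probability.
\item[(ii)] For every $\zeta>0$ there is $c>0$ such that, with high probability, $I_G(r)\le e^{-cr}$ for all $r\ge(1+\zeta)\ln n/\ln(1/\lambda)$.
\end{itemize}
\end{theorem}

In particular, for every fixed real $s\notin\{0,1,2,\dots\}$,
\[
I_G\left(\left\lfloor\frac{\ln n+s\ln\ln n}{\ln(1/\lambda)}\right\rfloor\right)\longrightarrow
\begin{cases}1&\text{if }s<0,\\ 3^{-\lceil s\rceil}&\text{if }s>0,\end{cases}
\qquad\text{in probability.}
\]
For large $d$, at most one value of $q$ could be added to case (b). With fewer colors than that, either $\lambda\ge1$ or the right side of~\eqref{eq:main} exceeds the diameter (Proposition~\ref{prop:range}).

Call a vertex \emph{light} if its degree is less than $q$, and \emph{heavy} otherwise. The longest path of heavy vertices has length about $\ln n/\ln(1/\lambda)$. Each light vertex that the path is allowed to contain lengthens it by $\ln\ln n/\ln(1/\lambda)$, as for interrupted head runs in coin tossing~\cite{GSW}. A light vertex passes on at most one third of the influence that reaches it, and a vertex of degree $q-1$ can pass on exactly one third. This accounts for the shape of~\eqref{eq:main}.

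It also suggests measuring distance by light vertices. Let $\ldist(v,\Delta)$ be the least number of light interior vertices on a path from $v$ to $\Delta$.

\begin{theorem}\label{thm:light}
Let $d,q$ satisfy Assumption~\ref{as:main} and let $G\sim G(n,d/n)$. There are $C,c>0$, depending only on $d$ and $q$, such that with high probability the following hold.
\begin{itemize}
\item[(i)] For every vertex $v$ and all pinnings $\sigma,\tau$ with $\ldist(v,\Delta)\ge C\ln\ln n$,
\[
\TV{\mu_v^\sigma-\mu_v^\tau}\le\exp(-c\cdot\ldist(v,\Delta)).
\]
\item[(ii)] There are $v,\sigma,\tau$ with $\ldist(v,\Delta)\ge c\ln\ln n$ and $\TV{\mu_v^\sigma-\mu_v^\tau}\ge 3/5$.
\end{itemize}
\end{theorem}

The main work lies in the upper bounds. The set $\Delta$ is arbitrary, so influence reaches $v$ along exponentially many paths, and Theorem~\ref{thm:light}(ii) shows that their contributions can add up. To obtain an error of $O_P(1)$ in~\eqref{eq:main}, we must bound the probability of a large influence up to a constant factor, when that probability is about $1/n$.

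We do this on the Poisson tree in three steps. First, a contraction argument gives exponential decay on average, at a rate which need not be sharp. Second, since one subtree behind many light vertices has little effect, a large influence across many light vertices needs exponentially many atypical subtrees. This is doubly exponentially unlikely. Third, the resulting tail bound is strong enough to show that two influential branches cost more than one heavy path. So, up to a constant factor in probability, the influence travels along a single path, and such paths can be counted.

\paragraph{Related work}
The closest work is~\cite{Yin}. From it we take the frozen path, the use of low-degree vertices to preserve feasibility, and the contraction argument in case (a). The error function used there is due to Gamarnik, Katz and Misra~\cite{GKM}. Chen, Liu, Mani and Moitra~\cite{CLMM} proved strong spatial mixing on trees when $q$ exceeds the maximum degree by at least three. In case (b) we use their norm and a version of their Jacobian estimate.

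Bounds valid at all vertices of $G(n,d/n)$ have appeared in work on algorithms. Correlation decay along self-avoiding walks was used for sampling and counting with $3d+O(1)$ colors by Yin and Zhang~\cite{YZ}, and for counting with $(2+\eta)d$ colors and large $d$ by Li and Yang~\cite{LY1}. The latter paper also proves strong spatial mixing with a prefactor polynomial in $n$ for systems without hard constraints. For $q\ge(1+\eta)d$ and large $d$, Li and Yang~\cite{LY2} show that changing \emph{one} pinned color moves the Gibbs measure by $O(\ln n)$ in Wasserstein distance, and that this order is attained. They deduce rapid mixing of the Glauber dynamics, which Schiller~\cite{Sch} proves for $q\ge d+d^{1/2+\eta}$ and large $d$. See~\cite{GZ} for sampling with fewer colors. We know of no earlier result that locates the onset of strong spatial mixing, even to first order.

\section{Preliminaries}\label{sec:prelim}

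Assumption~\ref{as:main} is in force except in Proposition~\ref{prop:range}. The letters $C,c$ denote positive constants that may depend on $d,q,\varepsilon$ and may change from line to line.

\paragraph{The error function.}
For nonzero nonnegative vectors $x,y$, let $\err(x,y)$ be the least $z\ge0$ such that $x(a)y(b)\le e^z x(b)y(a)$ for all $a,b$, or $\infty$ if there is none. This is the error function of~\cite{GKM}, also known as Hilbert's projective metric~\cite{Bir}. It is finite exactly when $x$ and $y$ have the same support. We use the following standard facts, in which all vectors that occur are nonzero and products are coordinatewise.
\begin{itemize}
\item[(E1)] $\err$ is symmetric, is invariant under scaling, and satisfies the triangle inequality. Also $\err(xx',yy')\le\err(x,y)+\err(x',y')$.
\item[(E2)] Applying one nonnegative matrix to both vectors does not increase $\err$. The error between a mixture of vectors $x_i$ and a mixture of vectors $y_j$ is at most $\max_{i,j}\err(x_i,y_j)$.
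\item[(E3)] $\tanh(\err(x,y)/4)=\sup_{f}\TV{[fx]-[fy]}$, where $f$ ranges over positive vectors and $[\cdot]$ denotes normalization.
\end{itemize}
On two points, (E3) says that two laws whose log-odds differ by $z$ are at distance at most $\tanh(z/4)$, with equality when the log-odds are $\pm z/2$. The general case follows by merging coordinates for one inequality, and by concentrating $f$ on an extremal pair for the other.

\paragraph{Influence.}
Pinnings have finite domains, and two pinnings that are compared have the same domain. They \emph{agree on} $A$ if $\Delta\cap A=\emptyset$. On an infinite tree, $\mu_v^\sigma$ is computed in any finite subtree containing $v$ and the domain of $\sigma$; the choice does not matter. Let $I_G(v;A)$ and $\err_G(v;A)$ be the suprema of $\TV{\mu_v^\sigma-\mu_v^\tau}$ and of $\err(\mu_v^\sigma,\mu_v^\tau)$ over pinnings that agree on $A$. Both decrease as $A$ grows, and $I_G(v;A)\le\err_G(v;A)$.

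Let $A\ni v$ be finite, with outer vertex boundary $\partial A$. If a subgraph $G'$ contains $A$ and all edges meeting $A$, then
\begin{equation}\label{eq:local}
I_G(v;A)\le I_{G'}(v;A),\qquad \err_G(v;A)\le\err_{G'}(v;A).
\end{equation}
Indeed, conditioning on the colors of $\partial A$ writes $\mu_v^\sigma$ and $\mu_v^\tau$ as mixtures of marginals under pinnings of $G'$ that agree on $A$. If $G$ is a tree and $G'$ is any subtree containing $v$, then the reverse inequalities hold, because a pinning of $G'$ is a pinning of $G$ with the same marginal.

\paragraph{Rooted trees.}
Let $T$ be a tree with root $o$, and let $T_u$ be the subtree rooted at $u$. We write $I_h(T)$ and $\err_h(T)$ for $I_T(o;A)$ and $\err_T(o;A)$ when $A$ is the set of vertices of depth less than $h$.

Let $p_u=p_u^\sigma$ be the marginal at $u$ in $T_u$ under the restriction of $\sigma$, and call $\bar p_u=1-p_u$ the \emph{message} of $u$. If $u$ is unpinned and has $D$ children $w$, then
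\begin{equation}\label{eq:rec}
p_u(a)=\frac1Z\prod_w\bar p_w(a),\qquad Z=\sum_{a\in[q]}\prod_w\bar p_w(a)\ge q-D.
\end{equation}
The inequality holds for arbitrary probability vectors $p_w$, since $\prod_w\bar p_w(a)\ge1-\sum_wp_w(a)$.

In a rooted tree, a vertex is \emph{light} if it has at most $q-2$ children, and \emph{heavy} otherwise. Away from the root this is the earlier definition. By~\eqref{eq:rec}, the message of an unpinned light vertex has entries in $[\frac12,1]$. Hence
\begin{equation}\label{eq:ln4}
\err(\bar p_u^\sigma,\bar p_u^\tau)\le\ln4\qquad\text{for every light }u\notin\Delta.
\end{equation}
The \emph{level} of a vertex is its number of light strict ancestors. For $m\ge1$, let $T[m]$ be the set of vertices of level less than $m$, and let $T^{(m)}$ be the subtree on $T[m]\cup\partial T[m]$. The set $\partial T[m]$ consists of the children of the light vertices of level $m-1$.

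\paragraph{Random graph model.}
In case (a), $\Pr[X\ge q-2]\le\E[2^X]/2^{2d+4}=(e/4)^d/16$, and $d^2(e/4)^d<4$. So $d\lambda<1$ in both cases. For large $d$ we use Cram\'er's estimate
\begin{equation}\label{eq:cramer}
\Pr[X\ge d+z\sqrt d\,]=(1+o_d(1))\frac{e^{-z^2/2}}{z\sqrt{2\pi}}\qquad\text{for }z=\Theta(\sqrt{\ln d}).
\end{equation}
It shows that the least $q$ with $d\lambda<1$ is $q_*(d)=d+(2+o_d(1))\sqrt{d\ln d}$.

For $k\ge3$, the graph $G\sim G(n,d/n)$ has no $k$-core with high probability (w.h.p.) if $d<\min_{x>0}x/\Pr[\Po(x)\ge k-1]$~\cite{PSW}. This minimum is at least $k-1$ by Markov's inequality. As $d<q-2$, it follows that w.h.p.\ $G$ is $(q-1)$-colorable. The largest finite distance in $G$ is~\cite{RW}
\begin{equation}\label{eq:diam}
\frac{\ln n}{\ln d}+\frac{2\ln n}{\ln(1/d_*)}+O_P(1),\qquad\text{where }d_*<1\text{ and }d_*e^{-d_*}=de^{-d}.
\end{equation}
Changes outside the component of $v$ have no influence on $v$, so $I_G(r)=0$ beyond this distance.

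\section{Correlation decay on the Poisson tree}\label{sec:tree}

Let $\T$ be the Galton--Watson tree with offspring law $\Po(d)$. The following two estimates are the main results of this section.

\begin{theorem}\label{thm:level}
There are $C,c>0$ such that $\Pr[\err_\T(o;\T[m])>e^{-cm}]\le C\exp(-e^{cm})$ for all $m\ge1$.
\end{theorem}

\begin{theorem}\label{thm:tail}
Let $j\ge0$ be an integer and let $\varepsilon>3^{-(j+1)}$. There is $C$ such that $\Pr[I_r(\T)\ge\varepsilon]\le Cr^j\lambda^r$ for all $r\ge1$.
\end{theorem}

The parameter $\lambda$ enters through the identity $\lambda=\E[X\mathbf 1_{X\ge q-1}]$. It gives, for every $J\subseteq\{0,\dots,\ell-1\}$,
\begin{equation}\label{eq:paths}
\E\,\#\{\text{paths }(o=u_0,\dots,u_\ell)\text{ in }\T:\ u_i\text{ is heavy for all }i<\ell\text{ with }i\notin J\}=d^{|J|}\lambda^{\ell-|J|}.
\end{equation}
Summing over $|J|<m$, we get for every $\theta\in(0,1]$ that
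\begin{equation}\label{eq:deep}
\Pr[\T[m]\text{ has a vertex of depth }h]\le\theta^{-m}(\lambda+\theta d)^h.
\end{equation}
The choice $\lambda+\theta d=\lambda^{3/4}$ yields a constant $\delta_0>0$ such that
\begin{equation}\label{eq:deep2}
\Pr[\T[m]\text{ has a vertex of depth }h]\le\lambda^{2h/3}\qquad\text{whenever }m\le\delta_0h.
\end{equation}

\begin{lemma}\label{lem:size}
There is $K\ge2$ such that $\Pr[|\T^{(m)}|>tK^m]\le me^{-t}$ for all $m,t\ge1$.
\end{lemma}
\begin{proof}
The set $\T[1]$ is a Galton--Watson tree with offspring $X\mathbf 1_{X\ge q-1}$, which has mean $\lambda<1$ and exponential moments. So its size has an exponential tail. As $|\T^{(1)}|\le q|\T[1]|$, there is $\theta\in(0,1]$ with $\E\exp(\theta|\T^{(1)}|)\le e$. Put $K=1+2/\theta$.

Starting from $\T^{(0)}=\{o\}$, we obtain $\T^{(i+1)}$ by growing an independent copy of $\T^{(1)}$ at each boundary vertex of $\T^{(i)}$. Given that $|\T^{(i)}|\le s=tK^i$, the probability that $|\T^{(i+1)}|>Ks$ is at most $e^{s-\theta(K-1)s}\le e^{-t}$. Sum over $i<m$.
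\end{proof}

\subsection{Changing the pinning in one subtree}

We will pass from $\sigma$ to $\tau$ one subtree at a time. The first lemma ensures that the intermediate colorings are pinnings.

\begin{lemma}\label{lem:replace}
Let $T_w$ be an induced subtree of a graph, joined to the rest of the graph only by edges at its root $w$, and let $v\notin T_w$. Given pinnings $\sigma,\tau$, let $\eta$ equal $\tau$ on $T_w$ and $\sigma$ elsewhere.
\begin{itemize}
\item[(i)] If $\err(p_w^\sigma,p_w^\tau)<\infty$, then $\eta$ is a pinning and $\err(\mu_v^\sigma,\mu_v^\eta)\le\err(p_w^\sigma,p_w^\tau)$.
\item[(ii)] If the graph is a tree rooted at $v$, and $w\notin\Delta$ is light, then $\eta$ is a pinning.
\end{itemize}
\end{lemma}
\begin{proof}
Sum over the colors of $T_w\setminus\{w\}$. Up to scaling, a coloring $\chi$ of the remaining vertices has weight $g(\chi)p_w^\sigma(\chi(w))$ under $\sigma$ and weight $g(\chi)p_w^\tau(\chi(w))$ under $\eta$, with the same $g$. So (i) follows from (E1) and (E2). For (ii), sum over the color of $w$ as well. The factors that differ are now $\bar p_w^\sigma$ and $\bar p_w^\tau$, evaluated at the color of the parent of $w$. They have the same support by~\eqref{eq:ln4}.
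\end{proof}

For a path $P=(o=u_0,\dots,u_\ell)$, let $\beta(P)$ be the largest number of pairwise nonadjacent light vertices among $u_1,\dots,u_{\ell-1}$. The next lemma is the source of the heights of the staircase.

\begin{lemma}\label{lem:third}
If $\Delta\subseteq T_{u_\ell}$, then $\TV{p_o^\sigma-p_o^\tau}\le\tanh(\err(p_o^\sigma,p_o^\tau)/4)\le3^{-\beta(P)}$.
\end{lemma}
\begin{proof}
We may assume that $T$ is finite. By (E3) it suffices to bound $\TV{[fp_o^\sigma]-[fp_o^\tau]}$ for each positive $f$. Delete the strict descendants of $u_\ell$ and unpin $u_\ell$. Let $\chi$ be a random proper coloring of the remaining tree that respects the remaining pins, chosen with weight $f(\chi(o))$. Both $[fp_o^\sigma]$ and $[fp_o^\tau]$ are mixtures of the conditional laws of $\chi(o)$ given $\chi(u_\ell)$.

The sequence $\chi(u_\ell),\dots,\chi(u_0)$ is a Markov chain. Let $u_i$ be light, with $0<i<\ell$. The law of $\chi(u_{i-1})$ given $\chi(u_{i+1})=a$ is proportional to $g\,\bar p^{\,a}$, where $g$ does not depend on $a$, and $\bar p^{\,a}$ is the message of $u_i$ when $u_{i+1}$ is pinned to $a$. By~\eqref{eq:ln4} and (E3), any two of these laws are within total variation distance $\tanh(\frac14\ln4)=\frac13$. So these two steps of the chain contract total variation by a factor $\frac13$. Nonadjacent vertices use disjoint pairs of steps.
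\end{proof}

\subsection{Decay on average}

\begin{proposition}\label{prop:avg}
There is $\kappa>0$ such that $\Pr[\err_h(\T)>e^{-\kappa h}]\le e^{-\kappa h}$ for all large $h$.
\end{proposition}

Let $H_h(T)=\min\{2q,\sup\err(\bar p_o^\sigma,\bar p_o^\tau)\}$, where the supremum is over pinnings that agree at depths less than $h$. By~\eqref{eq:rec} and (E1), $\E\min\{1,\err_{h+1}(\T)\}\le d\,\E H_h(\T)$. By Markov's inequality, it therefore suffices to show that $\E H_h(\T)$ decays exponentially.

\begin{proof}[Proof of Proposition~\ref{prop:avg} in case (a)]
We follow~\cite{GKM,Yin}. Let $\delta(D)=1/\max\{1,q-D-1\}$. An unpinned root with $D$ children satisfies
\[
\err(\bar p_o^\sigma,\bar p_o^\tau)\le\delta(D)\,\err(p_o^\sigma,p_o^\tau)\le\delta(D)\sum_w\err(\bar p_w^\sigma,\bar p_w^\tau).
\]
For $D\ge q-1$ the first inequality is (E2). For $D\le q-2$ and marginals of equal support, the mean value theorem and~\eqref{eq:rec} show that $\ln(\bar p_o^\tau(a)/\bar p_o^\sigma(a))$ is $\ln(p_o^\sigma(a)/p_o^\tau(a))$ times a factor in $[0,\delta(D)]$, with the convention $0/0=1$. The latter logarithms have a nonnegative maximum and a nonpositive minimum, which gives the inequality.

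It follows that $H_h(T)\le\delta(D)\sum_wH_{h-1}(T_w)$ for $h\ge1$. Indeed, if some $H_{h-1}(T_w)$ equals $2q$, then the right side is at least $2q$ for a heavy root, and at least $2>\ln4$ for a light root. It remains to check that $\E[X\delta(X)]=d\,\E\delta(X+1)$ is less than $1$.

Put $g=q-2-d\ge d+4$ and $Y=X-d$. Then
\[
\delta(X+1)=\frac1{\max\{1,g-Y\}}\le\frac1g+\frac Y{g^2}+\frac{Y^2}{g^3}+\frac{Y^3}{g^4}+\frac{Y^4}{g^4}.
\]
If the integer $g-Y$ is positive, this becomes an identity when the last term is divided by $g-Y$. Otherwise $Y\ge g$ and the bound is clear. Taking expectations,
\[
\E\delta(X+1)\le\frac1g+\frac{dg+3d^2+2d}{g^4}\le\frac1g+\frac4{g^2}<\frac1{g-4}\le\frac1d.\qedhere
\]
\end{proof}

In case (b) we may assume that $d+1.9\sqrt{d\ln d}\le q\le3d$, by~\eqref{eq:cramer} and case (a). We differentiate the recursion along an interpolation between the two pinnings.

For $h\ge0$, let $F_h$ be the set of light vertices of depth greater than $h$ that have no light strict ancestor of depth greater than $h$. Let $A_h$ be the set of vertices with no strict ancestor in $F_h$. In $\T$ this set is almost surely finite. Given pinnings that agree on $A_h$ and $t\in[0,1]$, put $p_u=(1-t)p_u^\sigma+tp_u^\tau$ for $u\in F_h$. On $A_h\setminus F_h$, keep the point masses at pinned vertices and compute the other $p_u$ by~\eqref{eq:rec}. By~\eqref{eq:ln4} the supports of the messages on $F_h$ do not depend on $t$. By induction, the recursion is well defined, and the supports of $p_u$ and $\bar p_u$ on $A_h\setminus F_h$ do not depend on $t$ either.

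Let $y_u(a)=\frac{\partial}{\partial t}\ln\bar p_u(a)$, with $y_u(a)=0$ where $\bar p_u(a)=0$. For $u\in A_h\setminus F_h$ put
\[
W_u=\sum_{a:\,p_u(a)>0}\frac{y_u(a)^2}{p_u(a)}.
\]
This is the squared norm of~\cite{CLMM}. It vanishes at pinned vertices. For unpinned $u\in A_h\setminus F_h$, let $Y_u=\sum_wy_w$, summed over the children, and let $\langle Y_u\rangle=\sum_ap_u(a)Y_u(a)$. Differentiating~\eqref{eq:rec} gives
\begin{equation}\label{eq:deriv}
y_u(a)=-\frac{p_u(a)}{1-p_u(a)}\bigl(Y_u(a)-\langle Y_u\rangle\bigr)\qquad\text{when }p_u(a)<1.
\end{equation}
Write $\osc$ for maximum minus minimum. Since $|Y_u(a)-\langle Y_u\rangle|\le(1-p_u(a))\osc Y_u$, we have $|y_u(a)|\le p_u(a)\osc Y_u$. With the Cauchy--Schwarz inequality this yields
\begin{equation}\label{eq:osc}
\osc y_u\le\|y_u\|_1\le\sqrt{W_u}\le\osc Y_u\le\sum_w\osc y_w.
\end{equation}

Let $\gamma=10\sqrt d$, and call a vertex \emph{slack} if it has at most $q-\gamma$ children.

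\begin{lemma}\label{lem:jacobian}
Let $h\ge1$. Suppose that the root has $D$ children, of which $k$ are slack and unpinned and $B$ are not slack. Then
\begin{align}
W_o&\le\left(\frac{2k}\gamma+B\right)\sum_wW_w,\label{eq:crude}\\
W_o&\le\frac{\sum_wW_w}{k+2(q-D)-D/(\gamma-1)-6}\qquad\text{if the denominator is positive.}\label{eq:sharp}
\end{align}
\end{lemma}
\begin{proof}
We may assume that the root is unpinned. A slack unpinned child has $p_w\le1/\gamma$ by~\eqref{eq:rec}, so $\osc y_w\le\sqrt{2W_w/\gamma}$. Now~\eqref{eq:crude} follows from~\eqref{eq:osc} and Cauchy--Schwarz.

For~\eqref{eq:sharp} we first bound $Z$ from below. Put $\ell=q-D+k$, which is positive, and $k'=k\gamma/(\gamma-1)$. For each of the other $D-k$ children $w$, sample a color from $p_w$ independently. Then $Z$ is the expected sum, over the colors $a$ not sampled, of $\prod\bar p_w(a)$ over the $k$ slack unpinned children. At least $\ell$ colors are not sampled. Apply the AM--GM inequality to $\ell$ of them, using $\ln(1-x)\ge-x\gamma/(\gamma-1)$ for $0\le x\le1/\gamma$. This gives $Z\ge\ell e^{-k'/\ell}$, and so
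\[
eZ\ge2\ell-k'\ge k+2(q-D)-D/(\gamma-1)>6.
\]
Next let $s_a=\sum_wp_w(a)$, summed over all children. Then $Y_o(a)^2\le s_a\sum_wy_w(a)^2/p_w(a)$, where terms with $p_w(a)=0$ are omitted. Also $p_o(a)s_a\le s_ae^{-s_a}/Z\le1/(eZ)$. By~\eqref{eq:deriv} and $p_o\le1/Z$,
\[
W_o\le\frac{\sum_ap_o(a)Y_o(a)^2}{(1-1/Z)^2}\le\frac{\sum_wW_w}{eZ(1-1/Z)^2}\le\frac{\sum_wW_w}{eZ-6}.\qedhere
\]
\end{proof}

The pinning decides which children are free, so we cannot simply take expectations in~\eqref{eq:sharp}. We track instead the excess of $W_o$ over a decreasing threshold.

\begin{proof}[Proof of Proposition~\ref{prop:avg} in case (b)]
Let $W^{(h)}(T)$ be the supremum of $W_o$ over $t$ and over pinnings that agree on $A_h$. For $h\ge1$, each child of the root has $W_w\le W^{(h-1)}(T_w)$. Put
\[
\rho=1-\frac\gamma{2(q+\gamma)}\ge\frac12,\qquad x_h=x_0\rho^h,\qquad \xi_h=\left(W^{(h)}/x_h-1\right)_+ .
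\]
We claim that, for a suitable $x_0$,
\begin{equation}\label{eq:inv}
\E[\xi_h+\xi_h^2]\le d^{-2/3}\qquad\text{for all }h\ge0.
\end{equation}
For $u\in F_0$ we have $|y_u|\le1$, so~\eqref{eq:osc} gives $W^{(0)}\le4|F_0|^2\le4|\T^{(2)}|^2$. This has a finite second moment by Lemma~\ref{lem:size}. So~\eqref{eq:inv} holds for $h=0$ if $x_0$ is large.

Assume~\eqref{eq:inv} for $h-1$, and let $S=\sum_w\xi_{h-1}(\T_w)$. This is a compound Poisson sum, so its mean and variance are at most $d^{1/3}\le\gamma/4$. For all pinnings, $\sum_wW_w\le x_{h-1}(k+B+S)$. Call the pair $(D,B)$ \emph{regular} if $D\le q-\gamma$ and $B\le\gamma/2$.

In the regular case $D/(\gamma-1)+6\le\gamma/2$, so the denominator in~\eqref{eq:sharp} is at least $k+B+\gamma$. As $k+B\le q$,
\[
\frac{W_o}{x_{h-1}}-\rho\le\frac{S-\gamma}{k+B+\gamma}+\frac\gamma{2(q+\gamma)}\le\frac{S-\gamma/2}{k+B+\gamma}.
\]
Hence $\xi_h\le\frac2\gamma(S-\gamma/2)_+$. With $z=S-\E S$ we have $(S-\gamma/2)_+\le(z-\gamma/4)_+\le\min\{|z|,z^2/\gamma\}$, so $\xi_h+\xi_h^2\le6z^2/\gamma^2$. The regular case thus contributes at most $0.06\,d^{-2/3}$ to~\eqref{eq:inv}.

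In the irregular case put
\[
s=\gamma+2(D-q)_++D/(\gamma-1)+6,\qquad M=M(D,B)=s/\gamma+B\ge1.
\]
If $k\ge2s$, then~\eqref{eq:sharp} gives $W_o/x_{h-1}\le2(1+B+S)$. If $k<2s$, then~\eqref{eq:crude} gives $W_o/x_{h-1}\le(4s/\gamma+B)(2s+B+S)$. Both bounds are at most $8M^2(\gamma+S)$. So $\xi_h+\xi_h^2\le256M^4(\gamma+S)^2$.

Let $\Phi(D,B)$ be $M^4$ for irregular pairs and $0$ for regular pairs. It is nondecreasing in both arguments. The subtrees $\T_w$ form a Poisson process, and adding a point to it raises each of $D$ and $B$ by at most one. Expanding the square and applying the Mecke equation for one and two points~\cite[Chapter~4]{LP}, we get
\[
\E[\Phi(D,B)(\gamma+S)^2]\le\E\Phi(D+2,B+2)\cdot\E(\gamma+S)^2\le2\gamma^2\,\E\Phi(D+2,B+2).
\]
Since $1.9^2/2>1.8$, estimate~\eqref{eq:cramer} gives $\Pr[D+2>q-\gamma]\le d^{-1.8}$. For the same reason $B$ is Poisson with mean at most $d^{-0.8}$, so $\Pr[B+2>\gamma/2]\le d^{-2}$. Each fixed moment of $M(D+2,B+2)$ is bounded by an absolute constant. By H\"older's inequality, $\E\Phi(D+2,B+2)=O(d^{-1.7})$ with an absolute implied constant. The irregular case therefore contributes $O(d^{-0.7})$, which is at most $\frac12d^{-2/3}$ for $d\ge d_0$. This proves~\eqref{eq:inv}, and hence $\E W^{(h)}\le2x_0\rho^h$.

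Integrating~\eqref{eq:osc} over $t$ gives $\err(\bar p_o^\sigma,\bar p_o^\tau)\le\sqrt{W^{(h)}}$ for pinnings that agree on $A_h$. By~\eqref{eq:paths}, the set $A_h$ reaches depth $2h+1$ with probability at most $d^{h+1}\lambda^h$. So
\[
\E H_{2h+1}(\T)\le2qd\,(d\lambda)^h+(2x_0\rho^h)^{1/2}.
\]
As $d\lambda<1$ and $H_h$ is nonincreasing in $h$, the proof is complete.
\end{proof}

\subsection{From the average to the tail}

Fix an integer $L$ with $e^{\kappa L}\ge K^7$. Call a vertex $w\in\partial T[\ell]$ \emph{exceptional} if $\err_{L\ell}(T_w)>K^{-7\ell}$. Given $\T^{(\ell)}$, the subtrees rooted in $\partial\T[\ell]$ are independent copies of $\T$. So for large $\ell$, by Proposition~\ref{prop:avg}, their roots are exceptional independently, each with probability at most $K^{-7\ell}$.

\begin{proof}[Proof of Theorem~\ref{thm:level}]
We may assume that $m$ is large. Let $\ell=\lfloor m/(L+1)\rfloor$ and $k=\lceil3^{\ell/4}\rceil$. By Lemma~\ref{lem:size}, outside an event of probability at most $\ell\exp(-K^\ell)+K^{-5\ell k}$, the tree $\T^{(\ell)}$ has at most $K^{2\ell}$ vertices and fewer than $k$ exceptional ones. Suppose that this is so.

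Let $\sigma,\tau$ agree on $\T[m]$. For each $w\in\partial\T[\ell]$, they agree on the vertices of $\T_w$ of depth less than $L\ell$. First replace $\sigma$ by $\tau$ on $\T_w$ for all nonexceptional $w$. By Lemma~\ref{lem:replace}(i), the total error at the root is at most $K^{-5\ell}$.

Then, for each parent $u$ of an exceptional vertex in turn, replace the current pinning by $\tau$ on $\T_u$. The vertex $u$ is light and not in $\Delta$, so each step gives a pinning by Lemma~\ref{lem:replace}(ii). The path to $u$ has at least $\ell-2$ light interior vertices, so it has $\beta\ge\ell/2-1$. By Lemma~\ref{lem:third}, each step causes an error of at most $5\cdot3^{1-\ell/2}$.

We have now reached $\tau$. Hence $\err_\T(o;\T[m])\le K^{-5\ell}+15k\,3^{-\ell/2}\le e^{-cm}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
If $\T[m]$ has no vertex of depth $h$, then $\err_h(\T)\le\err_\T(o;\T[m])$. Taking $m=\lfloor\delta_0h\rfloor$ in~\eqref{eq:deep2} and in Theorem~\ref{thm:level}, we find $c_1>0$ such that
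\begin{equation}\label{eq:coarse}
\Pr[\err_h(\T)>e^{-c_1h}]\le C\lambda^{2h/3}\qquad\text{for all }h\ge0.
\end{equation}
What matters below is that the exponent $2/3$ exceeds $1/2$.

Say that a vertex $u$ of depth $r-h$ has \emph{height} $h$. Call it \emph{active} if $\err_h(\T_u)>e^{-c_1h}$. Call it a \emph{fork} if it has at least two active children, or more than $e^{c_1h/2}$ children. This depends only on $\T_u$ and $h$. By~\eqref{eq:coarse} and the Poisson tail, a vertex of height $h\ge1$ is a fork with probability at most $C\lambda^{4h/3}$. Choose $h_0\ge1$ so that
\[
\varepsilon_0:=\sum_{h>h_0}e^{c_1h/2}e^{-c_1(h-1)}<\varepsilon-3^{-(j+1)}.
\]
We may assume that $r>h_0$.

Walk down from the root. While the current vertex has height greater than $h_0$, is not a fork, and has an active child, move to that child. Let $P$ be the resulting path and $u$ its last vertex. Given pinnings that agree at depths less than $r$, replace $\sigma$ by $\tau$ on the subtrees of the inactive children of the vertices of $P-u$. By Lemma~\ref{lem:replace}(i) this costs at most $\varepsilon_0$. The remaining disagreement lies in $\T_u$, so by Lemma~\ref{lem:third},
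\[
I_r(\T)\le\varepsilon_0+3^{-\beta(P)}.
\]
If $u$ has height greater than $h_0$ and is not a fork, then its children are all inactive and can be included in the same sum, so that $I_r(\T)\le\varepsilon_0$. Therefore $I_r(\T)\ge\varepsilon$ implies that some path $P$ with $\beta(P)\le j$ ends at height $h_0$, or at a fork of greater height.

Let $P=(u_0,\dots,u_\ell)$ have $\beta(P)\le j$. Pick nonadjacent light interior vertices greedily from the top. At most $j$ indices $i$ are picked, and every light vertex among $u_1,\dots,u_{\ell-1}$ is $u_i$ or $u_{i+1}$ for a picked $i$. There are at most $(\ell+1)^j$ possible sets of picked indices. By~\eqref{eq:paths} with $|J|\le2j+1$, the expected number of such paths is at most $C(\ell+1)^j\lambda^\ell$. The subtrees rooted at depth $\ell$ are independent of the tree above them, so
\[
\Pr[I_r(\T)\ge\varepsilon]\le Cr^j\lambda^{r-h_0}+\sum_{h_0<h\le r}Cr^j\lambda^{r-h}\lambda^{4h/3}=O(r^j\lambda^r).\qedhere
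\]
\end{proof}

\section{Strong spatial mixing at every vertex of a random graph}\label{sec:graph}

In this section $G\sim G(n,d/n)$, and
\[
r_j=\frac{\ln n+j\ln\ln n}{\ln(1/\lambda)}.
\]
A ball of radius $r_j$ may contain many cycles. We therefore explore by level instead of by depth.

\subsection{Upper bounds}

An \emph{exploration} from $v$ builds an ordered tree $T$ rooted at $v$. To \emph{process} a vertex of $T$, we examine all pairs joining it to vertices not yet in $T$, and add the neighbors found as its children. At each step a fixed rule looks at the shape built so far, and either halts or names an unprocessed vertex. The same rule can be run on $\T$, where it produces a tree $\T^*$.

Every edge of $G$ at a processed vertex has both ends in $T$. An edge of $G$ that has both ends in $T$ but is not an edge of $T$ is a \emph{surplus} edge. Given the exploration, the unexamined pairs are still independent. So a set of $N$ vertices of $T$ spans at least $i$ surplus edges with conditional probability at most $(dN^2/n)^i$.

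\begin{lemma}\label{lem:explore}
For $1\le N\le\sqrt n$ and every set $\mathcal A$ of ordered trees,
\[
\Pr[T\in\mathcal A,\ |T|\le N]\le e^{2d}\Pr[\T^*\in\mathcal A],\qquad\Pr[|T|>N]\le e^{2d}\Pr[|\T^*|>N].
\]
\end{lemma}
\begin{proof}
Stop as soon as the tree has more than $N$ vertices. There are at most $N$ steps. In each, the number $n'$ of vertices outside the tree is at least $n-N$, and the probability of finding $k$ children is
\[
\binom{n'}k\left(\frac dn\right)^k\left(1-\frac dn\right)^{n'-k}\le\Pr[X=k]\,e^{d(N+k)/n}.
\]
The values of $k$ sum to at most $n$. So each stopped history is at most $e^{dN^2/n+d}\le e^{2d}$ times as likely in $G$ as in $\T$.
\end{proof}

For a vertex $v$ and an integer $m$, we explore in two stages. The first stage processes all vertices of level less than $m$ in the tree being built, and yields $T=T_{v,m}$. Its counterpart in $\T$ is $\T^{(m)}$. The second stage processes, for each $w\in\partial T[m]$, the vertices of depth less than $Lm$ in the subtree of $w$. It yields a tree $T^+$, whose counterpart is contained in $\T^{((L+1)m)}$.

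Let $A_{v,m}$ be the set of all processed vertices. A vertex other than $v$ that is light in $G$ is also light in $T^+$. Hence every $u\in A_{v,m}$ satisfies
\begin{equation}\label{eq:reach}
\ldist(v,u)<(L+1)m,\qquad\text{and}\qquad\dist(v,u)<h+Lm\ \text{ if $T[m]$ has no vertex of depth $h$}.
\end{equation}
Let $m_1=\lceil C_1\ln\ln n\rceil$ for a large constant $C_1$, and let $m_2=\lfloor\ln n/(20(L+1)\ln K)\rfloor$.

\begin{lemma}\label{lem:all}
There is $c>0$ such that w.h.p., for all $v$ and all $m_1\le m\le m_2$, the tree $T=T_{v,m}$ satisfies
\[
|T|\le K^{2m},\qquad\err_T(v;T[m])\le e^{-cm},\qquad I_G(v;A_{v,m})\le e^{-cm}.
\]
\end{lemma}
\begin{proof}
Fix $v$ and $m$. By Lemmas~\ref{lem:size} and~\ref{lem:explore} and Theorem~\ref{thm:level}, for large $C_1$ the first two bounds and the bound $|T^+|\le K^{2(L+1)m}\le n^{1/10}$ hold with probability $1-O(n^{-2})$. Within this event we exclude two more:
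\begin{itemize}
\item $T^+$ has at least two surplus edges. This has probability $O(n^{-8/5})$.
\item $T$ has a surplus edge, and some vertex of $\partial T[m]$ is exceptional in $T^+$. This has probability at most $e^{2d}K^{2m}K^{-7m}\cdot dK^{4m}/n=O(K^{-m}/n)$.
\end{itemize}
The sum of all these failure probabilities over $v$ and $m$ is $o(1)$.

If $T$ has no surplus edge, the third bound follows from the second by~\eqref{eq:local}. Otherwise, the subgraph of $G$ induced on $T^+$ is $T^+$ together with one edge inside $T$, and no vertex of $\partial T[m]$ is exceptional. Restrict to this subgraph by~\eqref{eq:local}, and apply Lemma~\ref{lem:replace}(i) to $T_w^+$ for each $w\in\partial T[m]$. This gives $I_G(v;A_{v,m})\le K^{2m}K^{-7m}$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $j\ge0$ and $\varepsilon>3^{-(j+1)}$ be fixed. If $r-r_j\to\infty$ and $r=O(\ln n)$, then w.h.p.\ $I_G(r)<\varepsilon$.
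\end{lemma}
\begin{proof}
Fix $\varepsilon'\in(3^{-(j+1)},\varepsilon)$ and take $m=m_1$, so that $K^m$ is polylogarithmic in $n$. We work on the event of Lemma~\ref{lem:all}, and exclude two further events for each $T=T_{v,m}$:
\begin{itemize}
\item $I_r(T)\ge\varepsilon'$. As $I_r(\T^{(m)})\le I_r(\T)$, Theorem~\ref{thm:tail} and Lemma~\ref{lem:explore} bound the probability by $Cr^j\lambda^r=o(1/n)$.
\item $T$ has a surplus edge, and $T[m]$ has a vertex of depth $\lfloor r/2\rfloor$. By~\eqref{eq:deep2} and Lemma~\ref{lem:explore}, the probability is at most $C\lambda^{r/3}K^{4m}/n=o(1/n)$.
\end{itemize}
So w.h.p.\ neither occurs for any $v$.

Consider pinnings with $\dist(v,\Delta)\ge r$. If $T$ has a surplus edge, then they agree on $A_{v,m}$ by~\eqref{eq:reach}, and the marginals at $v$ differ by at most $e^{-cm}<\varepsilon$.

Suppose that $T$ has no surplus edge. By conditioning on the colors of $\partial T[m]$, it suffices to compare two pinnings $\sigma,\tau$ of $T$ that agree on the vertices of $T[m]$ of depth less than $r$. For each light vertex $u$ of level $m-1$ and depth less than $r$, replace $\sigma$ by $\tau$ on $T_u$, which consists of $u$ and its children. By Lemma~\ref{lem:replace}(ii) the result is a pinning. It agrees with $\sigma$ on $T[m]$, and with $\tau$ at all depths less than $r$. Therefore
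\[
\TV{\mu_v^\sigma-\mu_v^\tau}\le\err_T(v;T[m])+I_r(T)\le e^{-cm}+\varepsilon'<\varepsilon.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{lem:lower}
Let $j\ge0$ be fixed. If $r_j-r\to\infty$ and $r\ge r_j/2$, then w.h.p.\ $I_G(r)\ge3^{-j}$.
\end{lemma}
\begin{proof}
Call an induced path $P=(v_1,\dots,v_r)$ a \emph{chain} if exactly $j$ of its vertices have degree $q-1$, these have even indices less than $r$, and all its other vertices are heavy. Let $N$ be the number of chains. Put $\psi=\Pr[X\ge q-2]=\lambda/d$ and $\nu=nr^j\lambda^r$, so that $\nu\to\infty$.

\emph{First moment.} Fix a set $U$ of at most $2r$ vertices. The numbers of neighbors that its vertices have outside $U$ are independent binomial variables, and they are independent of $G[U]$. The probability that one of them equals $i$, or is at least $i$, is $1+O(r/n)$ times the same probability for $X$, for each $i\le q$. Hence
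\[
\E N=(1+o(1))\,nd^{r-1}\binom{\lfloor(r-1)/2\rfloor}j\Pr[X\ge q-1]^2\Pr[X=q-3]^j\,\psi^{r-2-j}=\Theta(\nu).
\]

\emph{Second moment.} Consider two chains $P,P'$, and let $U$ be the union of their vertex sets. Let $k$ be the number of vertices of $P'$ outside $P$. Let $s$ be the number of components of the graph $P\cap P'$, and let $x$ be the number of edges of $G[U]$ outside $P\cup P'$. By the computation above, pairs with $s=x=0$ contribute $(1+o(1))(\E N)^2$ to $\E N^2$.

In general, $P\cup P'$ has $r+k$ vertices and $r+k+s-2$ edges. There are at most $r^j(k+1)^j$ choices for the set of light vertices in $U$. At most $2s+2x$ vertices have degree greater than $2$ in $G[U]$, and every other heavy vertex has at least $q-2$ neighbors outside $U$. Each common segment of $P$ and $P'$ is specified by its length, its two starting positions and its orientation. So the number $\Pi_{k,s}$ of overlap patterns is at most $(2r^3)^s$, and $\Pi_{k,1}\le2(k+1)^2$. The contribution of a triple $(k,s,x)$ is thus at most
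\begin{align*}
&C\,\Pi_{k,s}\,n^{r+k}\left(\frac dn\right)^{r+k+s-2}\left(\frac{2r^2d}n\right)^xr^j(k+1)^j\,\psi^{r+k-2j-2s-2x}\\
&\qquad\le C'\nu\,(k+1)^j\lambda^k\cdot n\,\Pi_{k,s}\left(\frac d{n\psi^2}\right)^s\left(\frac{2r^2d}{n\psi^2}\right)^x.
\end{align*}
The terms with $s=1$ sum to $O(\nu)$, and those with $s\ge2$ sum to $o(\nu)$. The terms with $s=0$ and $x\ge1$ have $k=r$ and sum to $O(\nu^2r^2/n)$. So $\E N^2=(1+o(1))(\E N)^2$, and w.h.p.\ $N\ge\E N/2$.

\emph{Separation.} Call a chain $P$ \emph{clean} if the edges leaving it have distinct outer ends, and these ends are at pairwise distance greater than $r$ in $G-P$. Condition on $P$ being a chain. The expected number of pairs of edges leaving $P$ is $O(r^2)$, because, given the light positions, each outside degree is a binomial variable conditioned on an event of probability bounded below. Given these degrees, the outside neighborhoods are uniformly random, and $G-P$ is an independent copy of $G(n-r,d/n)$. So each pair of edges violates the condition with probability $O(d^r/n)$. Since $d\lambda<1$, we have $d^r\le n^{1-c}$. The expected number of chains that are not clean is therefore $o(\E N)$, and w.h.p.\ there is a clean chain.

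\emph{The pinnings.} Pin all outside neighbors of a clean chain as follows. Set aside one outside neighbor $z$ of $v_r$, and put $\sigma(z)=1$ and $\tau(z)=2$. At each heavy vertex of the chain, color the remaining outside neighbors with $3,\dots,q$, using every one of these colors. At each light vertex, color the $q-3$ outside neighbors with $4,\dots,q$.

Both partial colorings extend to $G-P$, by Albertson's recoloring argument~\cite{Alb}. Start from a proper coloring with colors $1,\dots,q-1$. Give each pinned vertex its prescribed color, and recolor with $q$ those of its neighbors that had this color. The pinned vertices are far apart, so the result is proper.

On the chain, the color of $v_r$ is forced, to $2$ under $\sigma$ and to $1$ under $\tau$. The other heavy vertices have the list $\{1,2\}$, and the light ones have the list $\{1,2,3\}$. In particular the chain can be colored, so $\sigma$ and $\tau$ are pinnings. The transfer matrix between consecutive heavy vertices is $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ if they are adjacent, and $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ if a light vertex lies between them. Hence $\TV{\mu_{v_1}^\sigma-\mu_{v_1}^\tau}=3^{-j}$. Finally $\dist(v_1,z)=r$, because the chain is induced and clean.
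\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Colorability was noted in Section~\ref{sec:prelim}. For (i), let $j=\lfloor\log_3(1/\varepsilon)\rfloor$, so that $3^{-(j+1)}<\varepsilon\le3^{-j}$. Let $\omega\to\infty$ with $\omega=o(\ln n)$. By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, w.h.p.\ $\lfloor r_j-\omega\rfloor\le R_\varepsilon(G)<\lceil r_j+\omega\rceil$. As $\omega$ may grow arbitrarily slowly, this is~\eqref{eq:main}.

For (ii), let $h=\lceil(1+\zeta/2)r_0\rceil$, so that $\lambda^h\le n^{-1-\zeta/2}$. Fix $\theta>0$ so small that $(\lambda+\theta d)^h\le n^{-1-\zeta/4}$ for large $n$. Then take $m=\lfloor\delta\ln n\rfloor$, with $\delta>0$ so small that $m\le m_2$, $\theta^{-m}\le n^{\zeta/8}$ and $h+Lm\le(1+\zeta)r_0$. By~\eqref{eq:deep} and Lemmas~\ref{lem:explore} and~\ref{lem:all}, w.h.p.\ no set $T_{v,m}[m]$ has a vertex of depth $h$. Then~\eqref{eq:reach} and Lemma~\ref{lem:all} give $I_G(r)\le e^{-cm}$ for all $r\ge(1+\zeta)r_0$. This suffices, since w.h.p.\ $I_G(r)=0$ for $r>C\ln n$ by~\eqref{eq:diam}.
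\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
For (i), let $\ell=\ldist(v,\Delta)\ge(L+1)m_1$. If $\ell=\infty$ the marginals are equal. Otherwise $\ell\le C\ln n$ by~\eqref{eq:diam}, so $m=\min\{\lfloor\ell/(L+1)\rfloor,m_2\}$ is at least a constant multiple of $\ell$. The pinnings agree on $A_{v,m}$ by~\eqref{eq:reach}, and Lemma~\ref{lem:all} applies.

For (ii), define rooted trees $Q_k$ as follows. The tree $Q_0$ is a single vertex, pinned to $1$ by $\sigma$ and to $2$ by $\tau$. The root of $Q_{k+1}$ has $q-2$ leaf children pinned to $3,\dots,q$, and four other children. Each of these four has $q-3$ leaf children pinned to $4,\dots,q$, and one more child, which is the root of a copy of $Q_k$. The four children have degree $q-1$, so the root of $Q_k$ has $\ldist(o,\Delta)=k$.

If the odds of color $1$ against color $2$ at the root of $Q_k$ are $x$, then at the root of $Q_{k+1}$ they are $((2x+1)/(x+2))^4$. This exceeds $4$ whenever $4\le x\le\infty$. So the root has color $1$ with probability at least $4/5$ under $\sigma$, and at most $1/5$ under $\tau$.

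Take $k=\lfloor\frac12\log_4\ln n\rfloor$, so that $Q_k$ has $s=O(\sqrt{\ln n})$ vertices. The expected number of components of $G$ isomorphic to $Q_k$ is at least $\binom ns(d/n)^{s-1}(1-d/n)^{sn}=n^{1-o(1)}$. Distinct components are disjoint, and the events that two disjoint sets span such components are independent up to a factor $(1-d/n)^{-s^2}=1+o(1)$. By Chebyshev's inequality, such a component exists w.h.p.
\end{proof}

It remains to justify the claim about the range of $q$. Recall that $q_*=q_*(d)$ is the least $q$ with $d\lambda<1$.

\begin{proposition}\label{prop:range}
Let $d$ be sufficiently large and let $q\le q_*-2$. Then either $\lambda\ge1$, or w.h.p.\ $\ln n/\ln(1/\lambda)$ exceeds the largest finite distance in $G$ by $\Omega(\ln n)$.
\end{proposition}
\begin{proof}
Since $\Pr[X=i-1]=\frac id\Pr[X=i]$, the minimality of $q_*$ gives
\[
\lambda\ge d\Pr[X\ge q_*-4]\ge\frac{q_*-3}d\cdot d\Pr[X\ge q_*-3]\ge\frac{1+d^{-1/2}}d.
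\]
If $\lambda<1$, it follows that $1/\ln(1/\lambda)\ge1/\ln d+1/(2\sqrt d\ln^2d)$. On the other hand $d_*\le de^{1-d}$, so the coefficient of $\ln n$ in~\eqref{eq:diam} is $1/\ln d+O(1/d)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alb} M.~O. Albertson. You can't paint yourself into a corner. \emph{J. Combin. Theory Ser. B}, 73:189--194, 1998.

\bibitem{Bir} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem{CLMM} Z.~Chen, K.~Liu, N.~Mani, and A.~Moitra. Strong spatial mixing for colorings on trees and its algorithmic applications. In \emph{FOCS}, 2023.

\bibitem{GZ} A.~Galanis and X.~Zhang. Sampling colourings of $G(n,d/n)$ down to non-reconstruction. arXiv:2611.40185, 2026.

\bibitem{GKM} D.~Gamarnik, D.~Katz, and S.~Misra. Strong spatial mixing for list coloring of graphs. arXiv:1207.1223, 2012.

\bibitem{GSW} L.~Gordon, M.~F. Schilling, and M.~S. Waterman. An extreme value theory for long head runs. \emph{Probab. Theory Related Fields}, 72:279--287, 1986.

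\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LY1} Z.~Li and K.~Yang. Spatial mixing and deterministic approximate counting of multi-spin systems beyond bounded degree graphs. arXiv:2609.12352, 2026.

\bibitem{LY2} Z.~Li and K.~Yang. Rapid mixing for sampling colorings of random graphs up to tree uniqueness threshold. arXiv:2610.25391, 2026.

\bibitem{PSW} B.~Pittel, J.~Spencer, and N.~Wormald. Sudden emergence of a giant $k$-core in a random graph. \emph{J. Combin. Theory Ser. B}, 67:111--151, 1996.

\bibitem{RW} O.~Riordan and N.~Wormald. The diameter of sparse random graphs. \emph{Combin. Probab. Comput.}, 19:835--926, 2010.

\bibitem{Sch} L.~Schiller. Glauber dynamics for antiferromagnetic spin systems on $G(n,d/n)$: rapid mixing up to uniqueness for colorings and beyond uniqueness for Potts and hard-core. arXiv:2611.12444, 2026.

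\bibitem{Weitz} D.~Weitz. Counting independent sets up to the tree threshold. In \emph{STOC}, 2006.

\bibitem{Yin} Y.~Yin. Spatial mixing of coloring random graphs. In \emph{ICALP}, 2014. arXiv:1402.4556.

\bibitem{YZ} Y.~Yin and C.~Zhang. Sampling colorings almost uniformly in sparse random graphs. arXiv:1503.03351, 2015.

\end{thebibliography}

\end{document}
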